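# Mask Beyond the Mirror: Exact Sparsification with Vanishing Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous sparsification trains masks and weights jointly under weight decay. Jacobs and Burkholz showed that, with one mask per weight and finite total weight decay, gradient flow selects the minimizer of a hyperbolic entropy that approximates the $L_1$ norm. They also showed that neuron-wise masks admit no mirror flow description. We prove exact optimality for both kinds of mask, from a fixed initialization of any scale. For weight-wise masks, we characterize the schedules that always yield minimum $L_1$ norm. Our main result covers regression with arbitrary groups and data, under a class of schedules that contains every vanishing non-integrable power law. The flow approaches the interpolators of minimum group norm, and its rescaled residual converges to a dual solution. This dual solution determines the leading term of the loss and the decay exponent of every mask. For weight-wise masks, weight decay $c/(1+t)$ with $c$ large gives error of order $1/t$, which no schedule improves in general.

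## 1 Introduction

A common way to sparsify a model is to write its parameters as products of masks and weights and to penalize both factors quadratically. If all weights in a group $G$ share one mask, the smallest penalty that represents $x$ is proportional to $\|x\|_{\mathcal G}=\sum_G|x_G|$, where $|\cdot|$ is the Euclidean norm. For singleton groups this is the $L_1$ norm. Given a loss $f$, the natural target is therefore

$$S=\operatorname{argmin}\{\|x\|_{\mathcal G}: x\in\operatorname{argmin}f\}.\tag{1}$$

Jacobs & Burkholz (2025) approach this target with time-dependent weight decay $\alpha_t$. Their convergence and optimality theorems have two restrictions. First, they require $\int_0^\infty\alpha_t\,dt<\infty$. The limit then minimizes a smooth potential and in general lies outside $S$. Second, they require singleton groups, since shared masks destroy the mirror flow structure. Shared masks, however, are the ones that prune whole neurons.

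We remove both restrictions. The second is the harder one. There is no Bregman divergence to serve as a Lyapunov function, and the Jacobian of the model loses rank as the iterates become sparse. Our proof sorts the groups by order of magnitude and shows that the resulting levels settle one after another.

Our **contributions** are:

- For weight-wise masks, we give a necessary and sufficient condition on the schedule for convergence to $S$. In regression we identify the limit (Theorem 2.1).
- For arbitrary groups in regression, we prove convergence to $S$ and find the asymptotics of the loss and the masks (Theorem 2.2). We assume no incoherence, genericity, uniqueness or boundedness of the iterates.
- We determine the order of the error and show that $1/t$ is optimal for weight-wise masks (Theorem 3.1).

### 1.1 Related work

**Continuous sparsification.** The equivalence between factorized weight decay and the (group) LASSO underlies Ziyin & Wang (2023), Poon & Peyré (2022) and Kolb et al. (2025). Poon and Peyré also interpret the Hadamard flow through a varying entropy. These works treat a fixed penalty. Jacobs, Zhou & Burkholz (2025) extend time-dependent mirror flows to commuting parameterizations. Their convergence and optimality theorems switch the penalty off at a finite time.

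**Implicit bias.** Without weight decay, $L_1$ optimality appears as the initialization tends to zero (Woodworth et al., 2020). Wind et al. (2023) and Matt & Stöger (2025) give sharp error bounds. The entropy rule that breaks ties in Theorem 2.1 is known from that limit.

**Shared masks.** Li et al. (2023) obtain group-sparse recovery for a related parameterization, using small initialization, early stopping and orthogonal or incoherent designs. A single group follows a time-warped mirror flow (Azulay et al., 2021; Vega et al., 2026), but different groups would need different clocks. Boursier et al. (2025) treat general models with constant weight decay that is sent to zero afterwards. They obtain KKT points under a constant-rank assumption. That assumption fails here whenever the active groups do not span the output space.

**Optimization and convergence proofs.** Selection by a non-integrable vanishing penalty is classical in Euclidean convex optimization (Cabot, 2005; Attouch & Czarnecki, 2010). Theorem 2.1 combines that argument with the Bregman divergence of Alvarez et al. (2004). Theorem 2.2 borrows four ideas: weight-independent least squares bounds (Stewart, 1989), layering by scale (Vavasis & Ye, 1996), Lyapunov functions with few critical values (Benaïm, 1999), and the concavity method (Levine, 1973). We prove the versions we need.

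## 2 Exact sparsification with vanishing regularization

**Structure of the exposition.** We first treat weight-wise masks, where a mirror flow is available, and then arbitrary groups. Complete proofs are in the appendices.

**Optimization problem.** Let $\mathcal G$ be a partition of $\{1,\dots,n\}$. Put $x_G=m_Gw_G$, with $m_G\in\mathbb R$ and $w_G\in\mathbb R^G$. Let $\alpha_t\ge0$ be locally integrable, and write $\lambda_t=2\alpha_t$ and $\Lambda_t=\int_0^t\lambda_s\,ds$. The gradient flow of $f(x)+\alpha_t(|m|^2+|w|^2)$ is

$$\dot m_G=-\langle\nabla_Gf(x),w_G\rangle-\lambda_tm_G,\qquad \dot w_G=-m_G\nabla_Gf(x)-\lambda_tw_G.\tag{2}$$

Throughout, $\nabla f$ is locally Lipschitz and $|w_{0,G}|<m_{0,G}$ for every $G$. For singleton groups this is the initialization condition of Jacobs & Burkholz (2025).

**Weight-wise masks.** The relevant condition on the schedule is

$$\int_0^\infty\alpha_s\,ds=\infty,\qquad \lim_{t\to\infty}\int_t^{t+1}\alpha_s\,ds=0.\tag{3}$$

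It requires neither monotonicity nor continuity. Its necessity already shows in the instance

$$f(x)=\tfrac12(x_1+2x_2-2)^2,\qquad m_0=(1,1),\quad w_0=0.\tag{4}$$

**Theorem 2.1.** *Let all groups be singletons. Let $f$ be quasi-convex with a minimizer, and suppose that all its critical points are minimizers.*

*(a) Under (3), $\operatorname{dist}(x_t,S)\to0$.*

*(b) If moreover $f(x)=\ell(Zx-Y)$ with $\ell\in C^1$ and $\operatorname{argmin}f=\{x:Zx=Y\}$, then $x_t$ converges to the unique minimizer over $S$ of*

$$\sum_i|x_i|\log\frac{|x_i|}{(m_{0,i}+\operatorname{sign}(x_i)w_{0,i})^2}.\tag{5}$$

*(c) Conversely, if $\operatorname{dist}(x_t,S)\to0$ for the instance (4), then (3) holds.*

**Proof.** See Appendix A. The relative entropy to $S$ decreases over every late unit time interval on which it is not already small.

The hypothesis covers convex losses and quasi-convex losses with the Polyak–Łojasiewicz inequality. These are the two classes for which Jacobs & Burkholz (2025) obtain a minimizer.

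**Neuron-wise masks.** For arbitrary groups we use two assumptions.

**(R)** The loss is $f(x)=\ell(Zx-Y)$, where $Z\in\mathbb R^{d\times n}$ has rank $d$ and $Y\ne0$. The function $\ell$ is convex with locally Lipschitz gradient, $\ell(0)=0$, and $\nabla\ell(e)=e+o(|e|)$ as $e\to0$.

**(T)** The schedule is positive and $C^1$, $\alpha_t\to0$, and $\beta_t=\frac{d}{dt}(1/\lambda_t)$ has a finite limit $\beta_\infty$.

Any least squares problem that is not solved by $x=0$ takes the form (R) after projecting onto the range of $Z$. Any positive definite Hessian of $\ell$ at zero becomes the identity after a linear change of coordinates.

Assumption (T) implies $\beta_\infty\ge0$ and $\Lambda_t\to\infty$. It holds for $\alpha_t=c(1+t)^{-p}$ with any $c>0$ and $0<p\le1$. Here $\beta_\infty=0$ if $p<1$, and $\beta_\infty=1/(2c)$ if $p=1$.

Let $Z_G$ contain the columns in $G$, and write $\nu_G=Z_G^\top\nu$ for $\nu\in\mathbb R^d$. The dual of (1) is

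$$\max\{\langle\nu,Y\rangle:|\nu_G|\le1\text{ for all }G\}.\tag{6}$$

**Theorem 2.2.** *Assume (R) and (T), and let $\mathcal G$ be any partition.*

*(a) $\operatorname{dist}(x_t,S)\to0$.*

*(b) $(Y-Zx_t)/\lambda_t$ converges to a solution $\nu^*\neq0$ of (6). In particular, $f(x_t)\sim2|\nu^*|^2\alpha_t^2$.*

*(c) For every group, $m_{t,G}=\exp\big(-(1-|\nu_G^*|+o(1))\Lambda_t\big)$.*

*(d) If $\beta_\infty=0$, then $\nu^*$ is the solution of (6) with least Euclidean norm.*

**Proof.** See Appendix B. We show that the rescaled residual is bounded and uniformly continuous, and we classify the limits of its time translates. The classification forces convergence. The limit is dual feasible because otherwise some mask would grow exponentially.

**Remark 2.3.** Jacobs & Burkholz (2025) also state an exponential loss bound for integrable schedules. That bound needs an extra condition on the tail of $\alpha_t$. Take $f(x)=\frac12(x-1)^2$ and $\alpha_t=(1+t)^{-2}$, so that $\dot x=(m^2+w^2)(1-x)-4\alpha_tx$. If $1-x_t$ were exponentially small, integration would make $\int_t^\infty\alpha_sx_s\,ds$ exponentially small. But this integral would be asymptotic to $1/t$.

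**Take away.** A single run with slowly vanishing weight decay solves the hierarchical problem (1) in the limit, whether or not the masks induce a mirror flow.

## 3 The schedule: inverse-time decay

Strong weight decay prunes quickly but biases the fit. We now balance the two effects.

Let $E$ be the set of groups for which $|\nu_G|=1$ at every solution of (6). Averaging finitely many solutions gives a solution $\hat\nu$ with $|\hat\nu_G|\le1-\gamma$ for all $G\notin E$, for some $\gamma\in(0,1]$. Let $Z_E$ collect the columns of the groups in $E$.

**Theorem 3.1.** *(a) Assume (R), (T) and $\beta_\infty<2\gamma$. Then $\sum_{G\notin E}|x_{t,G}|=O(\alpha_t)$. If all groups are singletons, or if $Z_E$ is injective, then*

$$\operatorname{dist}(x_t,S)=\Theta(\alpha_t).$$

*In these cases, $\alpha_t=c/(1+t)$ with $c>1/(4\gamma)$ gives error $\Theta(1/t)$.*

*(b) For the instance (4), every schedule satisfies $\limsup_{t\to\infty}t\operatorname{dist}(x_t,S)>0$.*

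**Proof.** See Appendix C. Part (a) compares $\nu^*$ with $\hat\nu$, and part (b) uses an explicit representation of the flow.

## 4 Discussion

Infinite total weight decay turns an approximate sparsity bias into exact norm minimization, and this persists for shared masks. Our results concern gradient flow, and the rates are asymptotic with data-dependent constants. For shared masks, two questions remain unsettled here. One is whether (T) can be relaxed to (3). The other is whether $x_t$ converges to a single point when $S$ has more than one element.

## A Basic identities and the mirror flow case

Write $\theta_G=(m_G,w_G)$, $N_G=|\theta_G|^2/2$ and $N=\sum_GN_G$. Then $|x_G|\le N_G$. For any partition, (2) gives

$$m_G^2-|w_G|^2=(m_{0,G}^2-|w_{0,G}|^2)e^{-2\Lambda_t},\tag{7}$$

so $|w_G|<m_G$ at all times. It also gives

$$\dot x_G=-M_G\nabla_Gf-2\lambda x_G,\qquad \dot N_G=-2\langle\nabla_Gf,x_G\rangle-2\lambda N_G,\tag{8}$$

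where $M_G=m_G^2I+w_Gw_G^\top$ has its eigenvalues in $[N_G,2N_G]$. Let $b$ be the optimal value in (1).

**Proof of Theorem 2.1.** (a) Put $p=(m+w)^2/4$ and $q=(m-w)^2/4$ entrywise, and let $z=(p,q)>0$. Then $x=p-q$, $N=\sum_jz_j$, and

$$\dot p_i=-2p_i(\partial_if+\lambda),\qquad\dot q_i=-2q_i(-\partial_if+\lambda).$$

The set $K=\{(x_+,x_-):x\in S\}$ consists of all $z\ge0$ with $p-q\in\operatorname{argmin}f$ and $\sum_jz_j\le b$. It is therefore compact and convex. For $z^*\in K$, representing $x^*\in S$, let

$$D(z^*,z)=\sum_j\big(z_j^*\log(z_j^*/z_j)-z_j^*+z_j\big).$$

Differentiating,

$$\tfrac{d}{dt}D(z^*,z_t)=-2\langle\nabla f(x_t),x_t-x^*\rangle-2\lambda_t(N_t-b).\tag{9}$$

Let $\psi(x)=\min_{x^*\in S}\langle\nabla f(x),x-x^*\rangle$. It is continuous and vanishes at minimizers. If $x$ is not a minimizer, quasi-convexity gives $\langle\nabla f(x),x-y\rangle\ge0$ for all $y$ near $x^*$. Since $\nabla f(x)\ne0$, it follows that $\psi(x)>0$. In particular, (9) bounds $z_t$ on bounded time intervals, so the flow is global.

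Let $H(z)=\min_{z^*\in K}D(z^*,z)$. Along any sequence, $H(z)\to0$ if and only if $\operatorname{dist}(z,K)\to0$. One direction follows from $D(z^*,z)\ge|\sqrt{z^*}-\sqrt z|^2$. The other follows from compactness of $K$, because $D(z^*,z)\to0$ as $z\to z^*$. By (9),

$$H(z_t)-H(z_s)\le-2\int_s^t\big(\psi+\lambda(N-b)\big)\qquad(s\le t).$$

Fix $\varepsilon>0$. By compactness there is $\delta>0$ such that $H\ge\varepsilon$ and $N\le b+2\delta$ imply $\psi\ge\delta$. Consider a late unit interval on which $H\ge\varepsilon$, and let $a$ be the integral of $\lambda$ over it. By (3), $a$ is small. There are two cases.

- If $N\ge b+\delta$ throughout, then $H$ drops by at least $2\delta a$.
- Otherwise, $N\le b+2\delta$ on a subinterval of some fixed length $\eta>0$, because $|\dot N|\le C(1+\lambda)$ in that region. Then $H$ drops by at least $2\delta\eta-2ba\ge2\delta a$.

Since $\Lambda_t\to\infty$, we have $H<\varepsilon$ at arbitrarily late times. During a later excursion above $\varepsilon$, complete unit intervals do not increase $H$. The remaining incomplete interval adds at most $2ba=o(1)$. Hence $\limsup H\le\varepsilon$, which proves (a).

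(b) The right side of (9) is now independent of $z^*\in K$. Thus the unique minimizer $z^\dagger$ of the strictly convex function $D(\cdot,z_0)$ on $K$ minimizes $D(\cdot,z_t)$ for all $t$. Therefore $D(z^\dagger,z_t)=H(z_t)\to0$. On $K$, the function $D(\cdot,z_0)$ equals (5) up to a constant.

(c) Here $S=\{(0,1)\}$. With $u_t=\int_0^t(2-x_1-2x_2)\,ds$, solving (2) gives

$$x_1=\tfrac12e^{-2\Lambda}\sinh2u,\qquad x_2=\tfrac12e^{-2\Lambda}\sinh4u=2x_1\cosh2u.\tag{10}$$

If $x_t\to(0,1)$, then $|u_t|\to\infty$, and hence $\Lambda_t\to\infty$. Moreover, $M_2$ is bounded by (7), and $\nabla f\to0$. Integrating the equation for $x_2$ in (8) over $[t,t+1]$ gives the second condition in (3). $\square$

## B Proof of the main result

The proof of Theorem 2.2 has four parts:

- The loss tends to zero (Lemmas B.1 and B.2).
- The rescaled residual is bounded and uniformly continuous (Lemmas B.3 and B.4).
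- Each limit of its translates is constant or joins two constants of increasing norm (Lemmas B.5 to B.8).
- The rescaled residual converges to a dual solution.

A *flat* is a sum of subspaces $\operatorname{ran}Z_G$. There are finitely many flats, and they include $\{0\}$ and $\mathbb R^d$. For a flat $W$, let $P_W$ and $P_W^\perp$ be the orthogonal projections onto $W$ and $W^\perp$, and put

$$J(W)=\{G:\operatorname{ran}Z_G\not\subseteq W\}.$$

Define $B(v)(m,w)=(\langle v,w\rangle,mv)$. Then (2) reads $\dot\theta_G=B(-\nabla_Gf)\theta_G-\lambda\theta_G$.

### B.1 Convergence of the loss

**Lemma B.1.** *Let $\theta=(m,w)$ solve $\dot\theta=B(v_t)\theta$ with $|w_0|<m_0$, and let $v_t\to\bar v$. Then $t^{-1}\log m_t\to|\bar v|$. If $\bar v\ne0$, then $w_t/m_t\to\bar v/|\bar v|$.*

*Proof.* The quantity $m^2-|w|^2$ is a positive constant, and $|\dot m|\le|v|m$. This settles the case $\bar v=0$. Otherwise put $q=\langle\bar v,w\rangle/(|\bar v|m)\in(-1,1)$. Then

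$$\dot q=|\bar v|(1-q^2)+o(1),\qquad\dot m/m=|\bar v|q+o(1).$$

The first equation forces $q\to1$ or $q\to-1$. The latter would give $m\to0$, contradicting the conserved quantity. $\square$

**Lemma B.2.** *The flow is global and $Zx_t\to Y$.*

*Proof.* Convexity gives $-\langle\nabla f(x),x\rangle\le f(0)-f(x)$. With $e=\sum_GN_G|\nabla_Gf|^2$, equation (8) yields

$$\dot N\le2f(0),\qquad\dot f\le-e+2\lambda(f(0)-f).\tag{11}$$

So the flow is global and $f(x_t)$ is bounded. The function $\ell$ is convex with unique minimizer $0$, hence coercive. Thus $Zx_t$ and $\nabla f(x_t)$ are bounded, and each $\log N_G$ is Lipschitz in $t$.

For a flat $W$, let $f_W=\min_{u\in W}\ell(u-Y)$. Given $t_j\to\infty$, pass to a subsequence on which every $N_G(t_j)$ converges in $[0,\infty]$. Let $W$ be spanned by the groups with nonzero limit. Then all limit points of $Zx_{t_j}$ lie in $W$. If also $e(t_j)\to0$, they minimize $\ell(\cdot-Y)$ on $W$, so $f(x_{t_j})\to f_W$.

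Consequently, at late times $\dot f<0$ whenever $f$ lies in a given compact interval containing no $f_W$. Hence $f(x_t)$ converges, and (11) gives $\int_t^{t+1}e\to0$.

Now take an arbitrary sequence $t_j$ with flat $W$ as above. Choose $t_j'\in[t_j,t_j+1]$ with $e(t_j')\to0$. Since $\log N_G$ is Lipschitz, this sequence has the same flat, so $\lim f=f_W$. Thus every limit point of $Zx_t$ minimizes $\ell(\cdot-Y)$ on some flat.

A differentiable convex function has the same gradient at all its minimizers on a subspace, since the gradient at one is a subgradient at the others. So $\nabla\ell(Zx_t-Y)$ has finitely many limit points. Being bounded and continuous, it converges.

If its limit were nonzero, some $\nabla_Gf$ would have a nonzero limit. Apply Lemma B.1 to $e^{\Lambda_t}\theta_G$. Since $\Lambda_t=o(t)$, the mask $m_G$ would grow exponentially, contradicting (11). Hence the limit is zero and $Zx_t\to Y$. $\square$

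### B.2 Bounds on the rescaled residual

From now on time is $\tau=\Lambda_t$, and a prime denotes $d/d\tau$. Put

$$\nu=(Y-Zx)/\lambda,\qquad v=-\nabla\ell(Zx-Y)/\lambda.$$

By (R) and Lemma B.2, $v=\nu+o(|\nu|)$. The equations become

$$\theta_G'=B(v_G)\theta_G-\theta_G,\qquad\lambda'=-\beta\lambda,\qquad N'=2\langle v,Zx\rangle-2N.\tag{12}$$

**Lemma B.3.** *There is $C=C(Z,\mathcal G)$ with the following property. Suppose $\xi:[T,\tau]\to\mathbb R^d$ is $C^1$ and, at each time,*

$$\xi'=-\xi-\sum_GZ_GA_G(\xi_G-u_G),$$

*where $A_G$ is symmetric positive definite with condition number at most $2$, and $u_G\in\mathbb R^G$ satisfies $|u_G|\le U$. Then $|\xi(\tau)|\le C\big(e^{-(\tau-T)}|\xi(T)|+U\big)$.*

*Proof.* For a small $\eta\le1/2$, put $\delta_0=0$ and $\delta_k=\eta^{d-k}$ for $1\le k\le d$. Define

$$\Psi(\xi)=\max_{W\text{ flat}}(1+\delta_{\dim W})|P_W^\perp\xi|^2\in\big[|\xi|^2,2|\xi|^2\big].$$

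Let $W$ attain the maximum at $\xi\ne0$. Put $k=\dim W<d$ and $\zeta=P_W^\perp\xi$, so that $|\zeta|\ge|\xi|/\sqrt2$. Comparison with the flat $\{0\}$ gives

$$|P_W\xi|^2\le\delta_k|\zeta|^2\le\eta\delta_{k+1}|\zeta|^2.$$

For $G\in J(W)$, comparison with $V=W+\operatorname{ran}Z_G$ gives

$$|P_V\zeta|^2\ge\frac{\delta_{k+1}-\delta_k}{1+\delta_{k+1}}|\zeta|^2\ge\tfrac14\delta_{k+1}|\zeta|^2.$$

The map $Z_G^\top$ is injective on $V\cap W^\perp$, which contains $P_V\zeta$. Hence $|\zeta_G|\ge c\sqrt{\delta_{k+1}}|\zeta|$, with $c>0$ depending only on $Z$ and $\mathcal G$.

Fix $\eta$ so small that $\|Z\|\sqrt\eta\le c/4$. Then $|\xi_G-\zeta_G|\le|\zeta_G|/4$. If $|\xi|\ge C'U$ for a large constant $C'$, we also have $|u_G|\le|\zeta_G|/4$. The condition number bound then gives

$$\langle\zeta_G,A_G(\xi_G-u_G)\rangle\ge0.$$

For $G\notin J(W)$ we have $\zeta_G=0$. This applies to every maximizing flat. So the right derivative of $\Psi(\xi)$ is at most $-2\Psi(\xi)$ whenever $|\xi|\ge C'U$, and the bound follows. $\square$

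**Lemma B.4.** *The function $\nu$ is bounded and uniformly continuous, $v-\nu\to0$, $N$ is bounded, and $|\theta_G'|\le C|\theta_G|$.*

*Proof.* Each flat that misses $Y$ has positive distance from it. Since $Zx\to Y$, there is $\delta>0$ such that, at all late times, the groups with $N_G\ge\delta$ span a flat containing $Y$. So at each late time we can choose $h$ with $Zh=Y$ and $|h_G|\le CN_G$.

By (8), $x_G'=M_Gv_G-2x_G$. Substitute this in $\nu'=\beta\nu-Zx'/\lambda$ and use $\nu=Z(h-x)/\lambda$. We obtain

$$\nu'=-\nu-\sum_GZ_G(A_Gv_G-c_G),\qquad A_G=\frac{M_G}{\lambda},\quad c_G=\frac{(1+\beta)h_G+(1-\beta)x_G}{\lambda}.\tag{13}$$

This has the form in Lemma B.3, with $u_G=\nu_G-v_G+A_G^{-1}c_G$ and $|u_G|\le C+o(|\nu|)$. For large $T$, the lemma gives

$$\sup_{[T,\tau]}|\nu|\le C(|\nu(T)|+1)+\tfrac12\sup_{[T,\tau]}|\nu|.$$

So $\nu$ is bounded. The claims about $v$, $N$ and $\theta_G'$ follow, using (12).

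For $0<\sigma\le1$, let $\xi=\nu(\cdot+\sigma)-\nu$. Subtract (13) at the two times, using the same $h$ in both. The increments of $A_G$ and $c_G$ are at most $(C\sigma+o(1))N_G/\lambda$. Therefore $\xi$ satisfies the equation of Lemma B.3 with $|u_G|\le C\sigma+o(1)$, uniformly in $\sigma$. It follows that $|\nu(\tau+\sigma)-\nu(\tau)|\le C\sigma+o(1)$, again uniformly in $\sigma$. This proves uniform continuity. $\square$

### B.3 Limits of the flow

By Lemma B.4 and the Arzelà–Ascoli theorem, every sequence $\tau_j\to\infty$ has a subsequence with two properties:

- The functions $\nu(\tau_j+\cdot)$ and $\theta_G(\tau_j+\cdot)/|\theta_G(\tau_j)|$ converge locally uniformly on $\mathbb R$.
- All ratios among $1$, $\lambda(\tau_j)$ and the $N_G(\tau_j)$ converge in $[0,\infty]$.

We call such a sequence a *snapshot* and write $\bar\nu=\lim\nu(\tau_j+\cdot)$. The symbol $\asymp$ means that a ratio has a finite positive limit.

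**Levels.** Put $\kappa(W)=\lambda+\sum_{G\in J(W)}N_G$. Start from $W_0=\{0\}$. While $W_{i-1}\ne\mathbb R^d$, let $s_i$ be the value of $\kappa(W_{i-1})$ at $\tau_j$, and set

$$I_i=\{G\in J(W_{i-1}):N_G(\tau_j)\asymp s_i\}.$$

If $\lambda(\tau_j)=o(s_i)$, level $i$ is *coarse*. Then $I_i\ne\emptyset$, and we put $W_i=W_{i-1}+\sum_{G\in I_i}\operatorname{ran}Z_G$. Otherwise level $i$ is *fine*, and we put $W_i=\mathbb R^d$.

By construction, $s_{i+1}=o(s_i)$. Since $N$ is bounded and $Zx\to Y\ne0$, the first level is coarse, $s_1\asymp1$, and $Y\in W_1$.

Fix a level $i$. For $G\in I_i$, let $\bar\theta_G$ be the limit of $\theta_G(\tau_j+\cdot)$ after division by $1$ on the first level, by $\sqrt{s_i}$ on other coarse levels, and by $\sqrt{\lambda(\tau_j+\cdot)}$ on a fine level. These limits are nonzero and satisfy $|\bar w_G|\le\bar m_G$. Put

$$\bar\theta=(\bar\theta_G)_{G\in I_i},\qquad\bar N=\tfrac12|\bar\theta|^2,\qquad X=\sum_{G\in I_i}Z_G\bar x_G.$$

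By (12), $\bar\theta_G'=B(\bar\nu_G)\bar\theta_G-r\bar\theta_G$. Here $r=1$ on coarse levels, and $r=\rho:=1-\beta_\infty/2$ on a fine level. Projecting $Y-Zx=\lambda\nu$ onto $W_{i-1}^\perp$ and rescaling gives

$$X=Y\ \ (i=1),\qquad X\in W_{i-1}\ \ (\text{coarse},\ i>1),\qquad X+\bar\nu\in W_{i-1}\ \ (\text{fine}).\tag{14}$$

The equation for $\bar\theta$ and the Cauchy–Schwarz inequality give

$$\bar N'=2\langle\bar\nu,X\rangle-2r\bar N,\qquad|\bar\theta'|^2=\langle\bar\nu,X'\rangle-r\bar N',\qquad(\bar N')^2\le2\bar N|\bar\theta'|^2.\tag{15}$$

A fine level can occur only if $\rho\ge0$. Indeed, $\lambda=e^{-(\beta_\infty+o(1))\tau}$, so for $\rho<0$ equation (7) gives $N_G/\lambda\to\infty$ for every $G$.

Call a level *steady* if $B(\bar\nu_G)\bar\theta_G=\mu\bar\theta_G$ for one constant $\mu$, all $G\in I_i$ and all times. On the first level and on a fine level we also require $\mu=r$, which means that $\bar\theta$ is constant.

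**Lemma B.5.** *If levels $1,\dots,i$ are steady, then $P_{W_i}\bar\nu$ is constant. Its value is determined by $I_1,\dots,I_i$ and the type of level $i$. If that level is coarse, these data also determine $|\mu|$. In particular, only finitely many such values occur over all snapshots.*

*Proof.* If $\mu=0$, the eigenvector equation gives $\bar\nu_G=0$. Otherwise it gives $|\bar w_G|=\bar m_G$ and $\bar\nu_G=\mu\bar x_G/|\bar x_G|$. In both cases $|\bar\nu_G|=|\mu|$.

Compare two snapshots with the same data, possibly identical, at any two times. Mark the second with tildes. By induction on $i$, the difference $\Delta=\bar\nu-\tilde\nu$ is orthogonal to $W_{i-1}$.

On a coarse level with $i>1$, assume $|\mu|\ge|\tilde\mu|$. If $\mu=0$, then $\Delta_G=0$ for all $G\in I_i$. Otherwise (14) gives

$$0=\mu\langle\Delta,X\rangle=\sum_{G\in I_i}|\bar x_G|\langle\Delta_G,\bar\nu_G\rangle\ge\tfrac12\sum_{G\in I_i}|\bar x_G||\Delta_G|^2,$$

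with the same conclusion.

On the first level or a fine level with $r>0$,

$$\langle\Delta,X-\tilde X\rangle=\sum_{G\in I_i}\frac{|\bar x_G|+|\tilde x_G|}{2r}|\Delta_G|^2.$$

If $r=0$, the left side is zero. By (14), the left side equals $0$ on the first level and $-|\Delta|^2$ on a fine level. In every case, $\Delta\perp W_i$. $\square$

The next lemma transfers monotonicity of limits back to the trajectory.

**Lemma B.6.** *Let $\phi$ and $L$ be Lipschitz on $[0,\infty)$, with $\phi$ bounded. Call $\bar\phi$ a limit if it is a locally uniform limit of $\phi(\tau_j+\cdot)$ with $L(\tau_j)\to\infty$. Suppose all limits are nondecreasing and only finitely many constants are limits.*

*(a) For $c<c'$ there is $T$ such that $\phi$ cannot fall from $c'$ to $c$ on an interval where $L\ge T$.*

*(b) If $\phi=L(\cdot+1)-L$, then all limits are constant. Unless $L\to\infty$, all limits are zero.*

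*Proof.* (a) Lower $c'$ slightly so that it is not a constant limit. Suppose such intervals exist for $T\to\infty$. Shorten them so that $\phi=c'$ at the left endpoint and $\phi\le c'$ throughout. Take a limit at the left endpoints. It is nondecreasing, so the lengths of the intervals tend to infinity and the limit equals $c'$ on $[0,\infty)$. Shifting by slowly growing times produces the constant limit $c'$, a contradiction.

(b) The function $\int_\tau^{\tau+1}L$ has derivative $\phi$ and differs from $L$ by at most a constant $C$. Let $L(\tau_j)\to\infty$ and $\phi(\tau_j)\to a$. Every value of every limit arises in this way.

Suppose $a<0$. Let $[\sigma_j,\tau_j]$ be the maximal interval ending at $\tau_j$ on which $\phi\le a/3$. On it, $L\ge L(\tau_j)-2C\to\infty$. Hence $\sigma_j>0$ and $\phi(\sigma_j)=a/3$ for large $j$. This contradicts (a).

Suppose $a>0$, and let $0<c<a$. After $\tau_j$, we have $L\ge L(\tau_j)-2C$ for as long as $\phi\ge c$. By (a), for large $j$ this lasts forever. Thus $L\to\infty$ and $\liminf\phi\ge a$. Any other limiting value $a'$ then satisfies $a'\ge a>0$, and symmetry gives $a'=a$. $\square$

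For $1\le k\le d$, define the Lipschitz function

$$L_k=\log\Big(\min_{W\text{ flat},\ \dim W<k}\kappa(W)/\lambda\Big).$$

Fix a snapshot and the level $i$ with $\dim W_{i-1}<k\le\dim W_i$. A flat that does not contain $W_{i-1}$ has $\kappa(W)/s_i\to\infty$. So, on bounded time windows and for large $j$, the minimum is attained among flats $W\supseteq W_{i-1}$.

None of these flats contains $W_i$. If level $i$ is coarse, each therefore has $I_i\cap J(W)\neq\emptyset$, and $\kappa(W)/s_i$ converges to a fixed positive multiple of $\sum_{G\in I_i\cap J(W)}\bar N_G$. In particular, $L_k(\tau_j)\to\infty$ exactly when level $i$ is coarse.

**Lemma B.7.** *Every coarse level of every snapshot is steady.*

*Proof.* We prove by induction on $k$ that every coarse level with $\dim W_{i-1}<k$ is steady.

Let $k=1$. Groups with $Z_G=0$ decay to zero, so $N(\tau_j+\cdot)$ converges to $\bar N$ of the first level. There $X'=0$, and (15) gives $\bar N'=-|\bar\theta'|^2$. If $\bar N$ is constant, the level is steady and $\bar N=\langle\bar\nu,Y\rangle$. This takes finitely many values by Lemma B.5. Lemma B.6(a), with $\phi=-N$ and $L(\tau)=\tau$, shows that $N$ converges. Hence every first level is steady.

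Let $k\ge2$ and $\phi=L_k(\cdot+1)-L_k$. Take a snapshot with $L_k(\tau_j)\to\infty$, and let $i$ be the coarse level with $\dim W_{i-1}<k\le\dim W_i$.

If $\dim W_{i-1}<k-1$, levels $1,\dots,i$ are steady by induction. Every $\bar N_G$ on level $i$ is proportional to $e^{2(\mu-1)\tau}$. Thus $\bar\phi=2(\mu-1)+\beta_\infty$.

If $\dim W_{i-1}=k-1$, the minimizing flat is $W_{i-1}$, so

$$\bar\phi=\log\bar N(\cdot+1)-\log\bar N+\beta_\infty.$$

The earlier levels are steady, so $P_{W_{i-1}}\bar\nu$ is constant. Since $X\in W_{i-1}$, equation (15) gives

$$\bar N''=2|\bar\theta'|^2\ge(\bar N')^2/\bar N.$$

Thus $\log\bar N$ is convex and $\bar\phi$ is nondecreasing. If $\bar\phi$ is constant, then $\log\bar N$ is affine, and equality in Cauchy–Schwarz makes $\bar\theta'$ a constant multiple of $\bar\theta$. The level is then steady, and again $\bar\phi=2(\mu-1)+\beta_\infty$.

By Lemma B.5 there are finitely many constant limits. Lemma B.6(b) shows that all limits are constant, which completes the induction. $\square$

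Let $\mathcal V$ be the set of vectors that occur as a constant $\bar\nu$ of some snapshot.

**Lemma B.8.** *The set $\mathcal V$ is finite. If $\bar\nu$ is not constant, it has limits $\nu^\pm\in\mathcal V$ at $\pm\infty$, and $|\nu^-|<|\nu^+|$.*

*Proof.* By Lemmas B.5 and B.7, it suffices to consider a snapshot with a fine level $i$ and $I_i\neq\emptyset$. Put $W=W_{i-1}$ and $k=\dim W+1$.

*Step 1: subexponential growth.* We have $L_k(\tau_j+\cdot)\to\log(1+\bar N)$, so $L_k$ does not tend to infinity. The proof of Lemma B.7 verified the hypotheses of Lemma B.6 for $L_k$. By part (b), for each $\eta>0$ there is $T$ such that

$$|L_k(\tau+1)-L_k(\tau)|\le\eta\quad\text{whenever }L_k(\tau)>T.$$

The Lipschitz function $\log(1+\bar N)$ inherits this property. Hence

$$\log(1+\bar N(\tau))=o(|\tau|)\qquad(\tau\to\pm\infty).\tag{16}$$

*Step 2: a bounded monotone quantity.* The projection $P_W\bar\nu$ is constant, and $P_W^\perp\bar\nu=-P_W^\perp X$. So $\bar\nu$ is $C^1$ and $\langle\bar\nu',X+\bar\nu\rangle=0$. For $Q=\bar N'+|\bar\nu|^2$, equation (15) gives

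$$Q'=2|\bar\theta'|^2\ge(\bar N')^2/\bar N.$$

We claim that

$$\inf_{\sigma\le\tau}|\bar\nu(\sigma)|^2\le Q(\tau)\le\sup_{\sigma\ge\tau}|\bar\nu(\sigma)|^2.\tag{17}$$

Suppose $Q(\tau)$ exceeds the supremum $R$. On $[\tau,\infty)$, the function $u=Q-R$ is positive, $\bar N'\ge u$, and $u'\ge u\bar N'/\bar N$. Thus $u/\bar N$ is nondecreasing, and $\bar N'/\bar N\ge u(\tau)/\bar N(\tau)>0$. This contradicts (16). For the lower bound, let $R$ be the infimum and apply the same argument to $u=R-Q$ in reversed time.

If $\bar\nu$ is constant, (17) makes $Q$ constant, so the fine level is steady. Therefore $\mathcal V$ is finite by Lemma B.5. In general, (17) gives $\int_{\mathbb R}|\bar\theta'|^2<\infty$. The integral is positive when $\bar\nu$ is not constant.

*Step 3: limits at both ends.* Let $\sigma_l\to+\infty$ or $\sigma_l\to-\infty$. Choose $j(l)$ so large that $\tau_{j(l)}+\sigma_l\ge l$, and that the translates of $\nu$ and $\theta_G/\sqrt\lambda$, $G\in I_i$, are within $1/l$ of their limits on $[\sigma_l-l,\sigma_l+l]$. A subsequence of $\tau_{j(l)}+\sigma_l$ is a new snapshot. Its residual limit is $\tilde\nu=\lim\bar\nu(\sigma_l+\cdot)$.

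Let $I'$ contain those $G\in I_i$ with $\bar N_G(\sigma_l)\to\infty$, and put $U=W+\sum_{G\in I'}\operatorname{ran}Z_G$. In the new snapshot these groups satisfy $N_G/\lambda\to\infty$, so their ranges lie in its last coarse flat. By Lemmas B.5 and B.7, $\tilde\nu_G$ is constant for $G\in I'$. Hence $P_U\tilde\nu$ is constant.

For $G\in I_i\setminus I'$, the values $\bar\theta_G(\sigma_l)$ are bounded. Their increments over bounded windows tend to zero, since $\bar\theta'\in L^2$. The identity

$$P_U^\perp\bar\nu=-P_U^\perp\sum_{G\in I_i\setminus I'}Z_G\bar x_G$$

shows that $P_U^\perp\tilde\nu$ is constant too. So $\tilde\nu\in\mathcal V$.

All limit points of $\bar\nu$ at either end thus lie in a finite set. By continuity, the limits $\nu^\pm$ exist. If $\bar\nu$ is not constant, (17) yields

$$|\nu^-|^2\le Q(-\infty)<Q(+\infty)\le|\nu^+|^2.\qquad\square$$

### B.4 Convergence and optimality

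**Proof of Theorem 2.2.** By Lemma B.8, $\mathcal V$ is finite and nonempty. Choose $\nu^*\in\mathcal V$ of largest norm, and a snapshot $\tau_j$ with $\bar\nu\equiv\nu^*$.

Suppose $\nu$ does not converge to $\nu^*$. Then it leaves some small closed ball around $\nu^*$ at arbitrarily late times. We may assume that the ball contains no other point of $\mathcal V$. Let $\sigma_j$ be the first time after $\tau_j$ at which $\nu$ reaches its boundary. Then $\sigma_j-\tau_j\to\infty$.

A snapshot extracted from $\sigma_j$ has a limit that stays in the ball on $(-\infty,0]$ and lies on the boundary at time $0$. This limit is not constant, and its backward limit is $\nu^*$. Lemma B.8 gives $\nu^+\in\mathcal V$ with $|\nu^+|>|\nu^*|$, a contradiction. Hence $\nu\to\nu^*$ and $v\to\nu^*$.

Apply Lemma B.1 to $e^\tau\theta_G$ in the time $\tau$. It gives (c), and also

$$x_G/|x_G|\to\nu_G^*/|\nu_G^*|\qquad\text{whenever }\nu_G^*\ne0.\tag{18}$$

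Since $N$ is bounded, (c) implies $|\nu_G^*|\le1$ for all $G$. The equation for $N$ in (12) gives $N\to\langle\nu^*,Y\rangle$. Weak duality and Lemma B.2 now yield

$$\langle\nu^*,Y\rangle\le b\le\liminf\|x\|_{\mathcal G}\le\limsup\|x\|_{\mathcal G}\le\lim N=\langle\nu^*,Y\rangle.$$

So $\nu^*$ solves (6), and every limit point of the bounded curve $x$ lies in $S$. Also $\nu^*\ne0$, because $b>0$. Together with $\ell(e)\sim|e|^2/2$, this proves (a) and (b).

For (d), let $\hat\nu$ be any solution of (6). Since $\langle Y,\hat\nu-\nu^*\rangle=0$,

$$\lambda\langle\nu,\hat\nu-\nu^*\rangle=\sum_G\langle x_G,\nu_G^*-\hat\nu_G\rangle.\tag{19}$$

If $\beta_\infty=0$, then $\lambda=e^{-o(\tau)}$. By (c), groups with $|\nu_G^*|<1$ contribute $o(\lambda)$. If $|\nu_G^*|=1$, then either $\hat\nu_G=\nu_G^*$ or $\langle\nu_G^*,\nu_G^*-\hat\nu_G\rangle>0$. By (18), such a group eventually contributes a nonnegative amount. Dividing by $\lambda$ and taking the limit gives $\langle\nu^*,\hat\nu-\nu^*\rangle\ge0$. Hence $|\nu^*|\le|\hat\nu|$. $\square$

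## C Proof of the rates

**Proof of Theorem 3.1.** (a) The midpoint of $\nu^*$ and $\hat\nu$ solves (6). Strict convexity of the Euclidean ball therefore gives $\nu_G^*=\hat\nu_G$ for $G\in E$, so these groups contribute nothing to (19).

The hypothesis says $\rho>1-\gamma\ge0$, and $\lambda=e^{-2(1-\rho+o(1))\tau}$. Let $G\notin E$. If $|\nu_G^*|<\rho$, Theorem 2.2(c) gives $|x_G|\le m_G^2=o(\lambda)$. If $|\nu_G^*|\ge\rho$, then (18) gives

$$\langle x_G,\nu_G^*-\hat\nu_G\rangle\ge(\rho-1+\gamma-o(1))|x_G|.$$

The left side of (19) is $O(\lambda)$. Hence $\sum_{G\notin E}|x_G|=O(\lambda)$.

By complementary slackness, all points of $S$ are supported on $E$. If $Z_E$ is injective, $\operatorname{dist}(x,S)=O(\lambda)$ follows from $|Zx-Y|=O(\lambda)$. For singleton groups, complementary slackness gives

$$S=\{x:Zx=Y,\ x_i=0\text{ for }i\notin E,\ (Z_i^\top\hat\nu)x_i\ge0\text{ for }i\in E\}.$$

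Hoffman (1952) proved that for each nonempty polyhedron $P=\{x:Ax\le a\}$ there is $C$ with $\operatorname{dist}(x,P)\le C|(Ax-a)_+|$ for all $x$. By (18), the sign constraints eventually hold along the flow. The other constraints are violated by $O(\lambda)$, which gives the upper bound.

The lower bound follows from $\|Z\|\operatorname{dist}(x,S)\ge|Zx-Y|\sim\lambda|\nu^*|$.

(b) Suppose $\operatorname{dist}(x_t,S)=o(1/t)$ for the instance (4). Then $u_t=o(\log t)$ in (10), and $x_2\to1$. Hence $x_1=x_2/(2\cosh2u)=t^{-o(1)}$. This contradicts $x_1=o(1/t)$. $\square$
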